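\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[pdfborder={0 0 0}]{hyperref}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\renewcommand{\theenumi}{\roman{enumi}}
\def\real{{\mathbb R}}
\def\zed{{\mathbb Z}}
\def\ff{{\mathbb F}}
\def\PP{{\mathcal P}}
\def\eps{{\varepsilon}}
\def\bb{{\boldsymbol b}}
\def\bc{{\boldsymbol c}}
\def\be{{\boldsymbol e}}
\def\bff{{\boldsymbol f}}
\def\bu{{\boldsymbol u}}
\def\bv{{\boldsymbol v}}
\def\bw{{\boldsymbol w}}
\def\bx{{\boldsymbol x}}
\def\by{{\boldsymbol y}}
\def\bz{{\boldsymbol z}}
\def\bo{{\boldsymbol 0}}
\def\supp{\operatorname{supp}}
\def\wt{\operatorname{wt}}
\def\ev{\operatorname{ev}}

\begin{document}

\title{Robust integer sparse recovery without the logarithmic factor}
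\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To recover $s$-sparse real vectors in dimension $d$ with error proportional to the noise, one needs on the order of $s\log(ed/s)$ linear measurements with bounded coefficients. We show that integer vectors admit the same guarantee, in polynomial time, with a factor $\log s$ saved, as long as the noise per measurement stays polynomially below $\sqrt s$. For fixed $\eps>0$ and large $s$, we give a randomized construction of $\pm1$ matrices with $m=O_\eps(s\log d/\log s)$ rows. The decoder has Euclidean error $O_\eps(\|\be\|/\sqrt m)$ for every $s$-sparse integer vector, of any magnitude, and every noise vector with $\|\be\|\le s^{1/2-\eps}\sqrt m$. When $d$ is polynomial in $s$ this is $O(s)$ rows, and in that case a deterministic construction achieves $\ell_1$ error $O(\|\be\|^2/m)$. We also determine, up to constant factors and without regard to running time, the number of measurements needed at every noise level. It follows that the order of $m$ and the exponent $1/2$ are optimal.
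\end{abstract}
\maketitle

\section{Introduction}
\label{intro}

In compressed sensing, a signal $\bx\in\real^d$ with at most $s$ nonzero entries is observed through
\begin{equation}\label{noisy}
\bb=A\bx+\be\in\real^m,
\end{equation}
where $\be$ is unknown noise. Suppose that the entries of $A$ are at most $1$ in absolute value. Its columns then have Euclidean norm at most $\sqrt m$, and the natural goal is an estimate $\hat\bx$ with
\begin{equation}\label{robust}
\|\hat\bx-\bx\|\le C\,\frac{\|\be\|}{\sqrt m}
\end{equation}
for a constant $C$. Random sign matrices with $O(s\log(ed/s))$ rows achieve this for all sparse signals at once, with polynomial-time decoders \cite{CRT,BD,FR}. For real signals the logarithm cannot be removed. Fukshansky, Needell and Sudakov \cite{FNS} asked what changes when the signal is known to be an integer vector: which matrices should be used, and where does the benefit of this knowledge end? They showed that integer matrices with small entries can keep sparse integer vectors apart. Their decoder makes $\binom dm$ calls to an oracle for the Closest Vector Problem, and they left efficient reconstruction open.

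Much of the later work concerns injectivity, that is, the number of columns in a matrix with small entries and no short linear dependencies \cite{Kon,KS,KL,FSSZ}; see also \cite{LPST}. Ryutin \cite{Ryu} gave an efficient decoder for the matrices of \cite{KS}, whose entries grow almost linearly with $d$. Lattice reduction can use very few measurements, but it needs very small noise \cite{GZ}. More is known for signals with bounded entries, under the name of coin weighing. Without noise, and for $s$ a fixed power of $d$, $O(s)$ measurements determine every such signal \cite{GK}, and Hahn-Klimroth and M\"uller \cite{HM} reach this order in polynomial time for random signals. The work closest to ours is that of Li and Wang \cite{LW}. They consider $0/1$ signals with adversarial noise of polynomial size, and obtain the order of the number of measurements by a probabilistic argument. Their explicit design for sparse signals combines Hadamard matrices with lossless expanders and has $s^{1+o(1)}$ rows.

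Here we treat all sparse integer signals, with no bound on their entries, and we ask for the guarantee \eqref{robust} itself. We show that the scale $\sqrt s$ decides whether integrality helps. If the noise per measurement is polynomially smaller than $\sqrt s$, then a factor $\log s$ can be saved, and it can be saved efficiently. This includes noise far too large for exact recovery to be possible. If the noise reaches $\sqrt s$, integer signals need as many measurements as real ones, up to a constant. We know of no earlier polynomial-time decoder that achieves \eqref{robust} for all sparse integer signals from $o(s\log(d/s))$ bounded measurements, even when the noise per measurement is at most $1$.
\bigskip

\section{Problem formulation and main results}
\label{results}

Write $[d]=\{1,\dots,d\}$, let $\|\bx\|_0$ be the number of nonzero entries of $\bx$, and put $\zed^d_s=\{\bx\in\zed^d:\|\bx\|_0\le s\}$. We write $\|\cdot\|$ for the Euclidean norm and $|A|$ for the largest absolute value of an entry of $A$. Logarithms are natural, and $d\ge 2s$ throughout.

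Let $A$ be a real $m\times d$ matrix with $|A|\le1$, and let $\Delta:\real^m\to\real^d$ be a decoder. We call the pair $(A,\Delta)$ \emph{$C$-robust up to level $\eta$} if $\hat\bx=\Delta(A\bx+\be)$ satisfies \eqref{robust} for every $\bx\in\zed^d_s$ and every $\be$ with $\|\be\|\le\eta\sqrt m$. Thus $\eta$ bounds the root mean square of the noise. For real signals the level would play no role, since signal and noise can be rescaled together. The following is a quantitative and algorithmic form of Problem~2 of \cite{FNS}.

\begin{prob}
Given $s$, $d$ and $\eta$, find the least number of rows in a robust pair, and attain it with a decoder that runs in polynomial time.
\end{prob}

\noindent
Polynomial time means polynomial in $d$ and in the bit lengths of $\bb$ and $\bx$, for rational $\bb$. Our decoders use only arithmetic, comparisons and rounding, so the error bounds hold for real noise as well. They are not told the size of the noise. Our main result is the following.

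\begin{thm}\label{main}
For every $0<\eps<1/2$ there are constants $C$ and $s_0$ with the following property. For all $s\ge s_0$ and $d\ge2s$ there is an $m\times d$ matrix $A$ with entries $\pm1$ and
$$m\le C\,\frac{s\log d}{\log s},$$
together with a deterministic polynomial-time decoder $\Delta$, such that
$$\|\Delta(A\bx+\be)-\bx\|\le C\,\frac{\|\be\|}{\sqrt m}\qquad\text{for all }\bx\in\zed^d_s\text{ and all }\|\be\|\le s^{1/2-\eps}\sqrt m.$$
A randomized algorithm, running in time polynomial in $d$, produces such a pair with probability at least $1-1/d$.
\end{thm}

\noindent
When $d$ is polynomial in $s$, the randomness can be removed at the price of a weaker norm.

\begin{thm}\label{explicit}
For every $0<\eps<1/2$ and $\beta>1$ there are constants $C$ and $s_0$ with the following property. For all $s\ge s_0$ and $2s\le d\le s^\beta$ one can construct, deterministically and in polynomial time, an $m\times d$ matrix $A$ with entries $\pm1$ and $m\le Cs$, and a polynomial-time decoder $\Delta$, such that
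$$\|\Delta(A\bx+\be)-\bx\|_1\le C\,\frac{\|\be\|^2}{m}\qquad\text{for all }\bx\in\zed^d_s\text{ and all }\|\be\|\le s^{1/2-\eps}\sqrt m.$$
\end{thm}

\noindent
Both decoders return integer vectors. They therefore make $O(\|\be\|^2/m)$ wrong entries, and they are exact once $\|\be\|$ is below a small constant multiple of $\sqrt m$. Our third result gives the number of measurements at every noise level.

\begin{thm}\label{order}
Let $C\ge12$, $s\ge1$, $d\ge2s$ and $\eta>0$. Up to factors depending only on $C$, the least number of rows in a pair that is $C$-robust up to level $\eta$ is
\begin{equation}\label{mu}
\mu=s+\frac{s\log(d/s)}{\log(2+s/\eta^2)}.
\end{equation}
\end{thm}

\noindent
For $\eta=s^{1/2-\eps}$ and $s\ge2$ we have $\mu\ge\frac12 s\log d/\log s$, so the number of rows in Theorem~\ref{main} has the optimal order. For $\eta\ge\sqrt s$ we recover the classical order $s\log(ed/s)$. In particular, the two theorems give the following threshold.

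\begin{cor}\label{threshold}
Fix $\beta>1$ and $\alpha>0$, let $d=\lfloor s^\beta\rfloor$, and let $s\to\infty$. Consider pairs that are $C$-robust up to level $s^\alpha$, for a sufficiently large constant $C$. If $\alpha<1/2$, then $\Theta(s)$ rows are necessary and sufficient, and they suffice for a polynomial-time decoder. If $\alpha\ge1/2$, then $\Omega(s\log s)$ rows are necessary for any decoder.
\end{cor}

\begin{rem}
The constants in Theorems~\ref{main} and~\ref{explicit} are very large, and we make no claim of practicality. The decoder behind the upper bound in Theorem~\ref{order} is not efficient. We do not know whether \eqref{mu} can be attained in polynomial time for all $\eta=s^{1/2-o(1)}$.
\end{rem}

Let us describe the method. We find $\bx$ one digit at a time, in a prime base $p$ that is a small power of $s$. Reed--Solomon parity checks could give a digit from $O(s)$ numbers, but they are dense, and noise of the size we allow would destroy them. In Section~\ref{algebraic} we build a sparse $0/1$ matrix from which these checks can be computed, and prove that $t$ corrupted measurements lead to only $O(t)$ wrong digits. This is not yet enough, because wrong digits act as extra noise at the next step, and the errors would multiply. In Section~\ref{recon} we control this feedback by a second decoding in the Lee metric, using the tools of Section~\ref{hash}. The total noise then shrinks by a factor $p/9$ with each digit. In Section~\ref{sign} we pass to sign matrices and prove Theorems~\ref{main} and~\ref{explicit}. Theorem~\ref{order} is proved in Section~\ref{sparse}.
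\bigskip

\section{Hash families}
\label{hash}

A \emph{hash family} of degree $D$ and range $L$ is a list of maps $h_1,\dots,h_D$ from $[d]$ to a set of size $L$. We identify it with the $DL\times d$ matrix $G$ given by
$$(G\bx)_{i,u}=\sum_{j:\,h_i(j)=u}x_j.$$
The rows form $D$ blocks of size $L$, and every column has exactly one $1$ in each block. The family is \emph{$K$-expanding} if
$$\sum_{i=1}^D|h_i(S)|\ge\frac{15}{16}\,D|S|\qquad\text{for all }S\subseteq[d]\text{ with }|S|\le K.$$

\begin{lem}\label{expanders} Let $K\ge1$.
\begin{enumerate}
\item If $L\ge2^{32}K$ and $D\ge96\log d/\log(L/K)$, then a uniformly random family is $K$-expanding with probability at least $1-2d^{-2}$.
\item For fixed $\delta>0$ and $K\le d$, one can construct in time polynomial in $d$ a $K$-expanding family with $D=(\log d)^{O_\delta(1)}$ and $L=O(D^2K^{1+\delta})$.
\end{enumerate}
\end{lem}

\proof
For (i), fix $S$ of size $k\le K$ and reveal the $Dk$ values $h_i(j)$, $j\in S$, one by one. Each repeats an earlier value of the same map with conditional probability at most $K/L$. So the probability of more than $Dk/16$ repetitions is at most
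$$2^{Dk}(K/L)^{Dk/16}\le(K/L)^{Dk/32}\le d^{-3k}.$$
Now sum over the at most $d^k$ sets of each size $k\ge1$. Part (ii) is the theorem of Guruswami, Umans and Vadhan \cite[Theorem~1.3]{GUV}, with $h_i(j)$ the $i$-th neighbor of $j$ in their expander.
\endproof

Let $p$ be an odd prime. The \emph{centered lift} of $u\in\ff_p$ is its representative in $(-p/2,p/2)$. The \emph{Lee weight} of $u$ is the absolute value of this lift, and the \emph{Hamming weight} of $u$ is $1$ if $u\ne0$ and $0$ otherwise. Both are symmetric and subadditive. The weight of a vector is the sum of the weights of its entries. The next lemma adapts the local search of \cite{SS,BI} to these weights, and its collision estimate comes from \cite{BGIKS}.

\begin{lem}\label{search}
Let $\wt$ be the Hamming or the Lee weight, and let $G$ be $K$-expanding of degree $D$. Given $\by=G\bv+\bff$ over $\ff_p$, where
$$5\wt(\bv)+4\wt(\bff)/D\le K,$$
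one can find $\bv'$ with $\wt(\bv-\bv')\le4\wt(\bff)/D$, in time polynomial in $p$ and the size of $G$.
\end{lem}

\proof
Start from $\bv'=\bo$. As long as adding some $g\ne0$ to some entry of $\bv'$ decreases $\wt(\by-G\bv')$ by at least $D\wt(g)/4$, make such a move. There are at most $\wt(\by)\le pDL$ moves. Since $\wt(\by)\le D\wt(\bv)+\wt(\bff)$, the weights of all the moves add up to at most $4\wt(\bv)+4\wt(\bff)/D$. Hence the final difference $\bw=\bv-\bv'$ has $\|\bw\|_0\le\wt(\bw)\le K$.

Order the support of $\bw$ so that $\wt(w_j)$ is non-increasing. For $j$ in the support, call the pair $(i,j)$ \emph{late} if $h_i(j)=h_i(j')$ for some earlier $j'$, and \emph{early} otherwise. By expansion, the first $k$ indices give at most $Dk/16$ late pairs, for every $k$. Summation by parts gives
$$\Sigma:=\sum_{(i,j)\text{ late}}\wt(w_j)\le D\wt(\bw)/16.$$
Let $\bz=G\bw+\bff$ be the final residual, and consider the move that adds $w_j$ to $v'_j$. In the row $u=(i,h_i(j))$ it gains $\wt(z_u)-\wt(z_u-w_j)$. This gain is at least $-\wt(w_j)$, and also at least $\wt(w_j)-2\wt(z_u-w_j)$. We use the first bound for late pairs and the second for early pairs. Distinct early pairs lie in distinct rows. For an early pair, $z_u-w_j$ is the sum of $f_u$ and of the entries $w_{j'}$ over the late pairs in row $u$. So the gains of all these moves add up to at least
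$$\big(D\wt(\bw)-\Sigma\big)-2\big(\wt(\bff)+\Sigma\big)-\Sigma\ \ge\ \tfrac34D\wt(\bw)-2\wt(\bff).$$
Since the search has stopped, they add up to at most $\frac14D\wt(\bw)$. The lemma follows.
\endproof
\bigskip

\section{An algebraic matrix}
\label{algebraic}

Fix integers $a\ge n\ge5$. Put
$$\nu=\lceil(2s+1)^{1/n}\rceil,\qquad r=n\nu,$$
choose a prime $p$ with $4ar+2\le p\le8ar+4$, and let $q=p^a$. Then
\begin{equation}\label{p_size}
s^{1/n}\le p=O_{n,a}(s^{1/n}),\qquad q\ge\nu^n>2s.
\end{equation}
In this section the coordinates of a signal are indexed by $\ff_q$.

\begin{prop}\label{reduction}
One can construct a hash family $B$ on $\ff_q$, of degree $ap^4$ and range $p^{n-4}+1$, with the following decoder. Given $B\bx+\bff$ over $\ff_p$, where $\|\bx\|_0\le s$ and $\bff$ is arbitrary, it returns $\bx'$ with
$$\|\bx'-\bx\|_0\le3\|\bff\|_0.$$
For fixed $n$ and $a$, the construction and the decoder are deterministic and take time polynomial in $s$.
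\end{prop}

\noindent
Note that $B$ has only $O_{n,a}(s)$ rows. Two known ideas enter the proof. The first is to evaluate a polynomial at a point of an extension field by interpolating along a curve through a small grid, as in the data structures of \cite{BGKM}; see also \cite{KU}. The second is to locate errors using products of polynomials, as in \cite{Pel,SSV}. The points on which the noise is supported need not be in general position here, and we deal with them by a rank comparison.

Let $\PP_k$ be the space of polynomials over $\ff_q$ in $n$ variables of total degree at most $k$. For $\tau\in\ff_q$ define
$$P_\tau=(\tau,\tau^\nu,\dots,\tau^{\nu^{n-1}})\in\ff_q^n.$$
For $0\le i<\nu^n$, let $M_i\in\PP_r$ be the monomial whose exponents are the digits of $i$ in base $\nu$. Then $M_i(P_\tau)=\tau^i$. Fix $\theta$ with $\ff_q=\ff_p(\theta)$, and let $\pi:\ff_p^n\to\ff_p^4$ be the projection onto the first four coordinates.

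\begin{lem}\label{lines}
For every $\tau\in\ff_q$ one can construct sets $W_{\tau,0},\dots,W_{\tau,a-1}\subseteq\ff_p^n$, on each of which $\pi$ is injective, such that
\begin{equation}\label{quadrature}
F(P_\tau)=\sum_{\kappa=0}^{a-1}\theta^\kappa\sum_{u\in W_{\tau,\kappa}}F(u)\qquad\text{for all }F\in\PP_{4r}.
\end{equation}
\end{lem}

\proof
Write $P_\tau=\gamma(\theta)$, where $\gamma$ is an $n$-tuple of polynomials over $\ff_p$ of degree less than $a$. For $F\in\PP_{4r}$, the polynomial $F\circ\gamma$ has degree less than $p$. Lagrange interpolation on $\ff_p$ therefore gives $\lambda_\xi\in\ff_q$, independent of $F$, with
$$F(P_\tau)=\sum_{\xi\in\ff_p}\lambda_\xi F(\gamma(\xi)).$$
Write $-\lambda_\xi=\sum_\kappa c_{\xi\kappa}\theta^\kappa$ with integers $0\le c_{\xi\kappa}<p$.

A \emph{punctured line with center $u$} is a set $\{u+\zeta v:\zeta\in\ff_p^*\}$ with $v\ne0$. The sum of $\zeta^k$ over $\ff_p$ vanishes for $0\le k\le p-2$, and $4r\le p-2$. Hence the sum of $F$ over any punctured line in $\ff_p^n$ with center $u$ equals $-F(u)$.

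Fix $\kappa$. For each $\xi$ we choose $c_{\xi\kappa}$ punctured lines with center $\gamma(\xi)$ and direction in $\ff_p^4\times\{0\}$, so that the projections of all the chosen lines are pairwise disjoint. This can be done greedily. Indeed, fewer than $p^2$ lines are chosen, so fewer than $p^3$ points of $\ff_p^4$ are ever occupied, whereas each point of $\ff_p^4$ is the center of more than $p^3$ pairwise disjoint punctured lines in $\ff_p^4$. Let $W_{\tau,\kappa}$ be the union of the chosen lines. Then $\pi$ is injective on it, and the sum of $F$ over it is $-\sum_\xi c_{\xi\kappa}F(\gamma(\xi))$. This gives \eqref{quadrature}.
\endproof

\proof[Proof of Proposition~\ref{reduction}]
The family $B$ has one map for each $0\le\kappa<a$ and $w\in\ff_p^4$. It sends $\tau$ to the point of $W_{\tau,\kappa}\cap\pi^{-1}(w)$ if there is one, and to an extra symbol otherwise. Ignore the rows of the extra symbols. The other rows are indexed by pairs $(\kappa,u)$ with $u\in\ff_p^n$, and column $\tau$ has a $1$ in row $(\kappa,u)$ exactly when $u\in W_{\tau,\kappa}$.

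Let $\by=B\bx+\bff$, $S=\supp\bx$ and $t=\|\bff\|_0$. From $\by$ we can compute the linear functional
$$\phi(F)=\sum_{\kappa,u}\theta^\kappa y_{\kappa,u}F(u),\qquad F\in\PP_{4r}.$$
By \eqref{quadrature}, there are a set $Z\subseteq\ff_p^n$ with $|Z|\le t$ and coefficients $\omega_u\in\ff_q$ such that
\begin{equation}\label{phi}
\phi(F)=\sum_{\tau\in S}x_\tau F(P_\tau)+\sum_{u\in Z}\omega_uF(u).
\end{equation}
For each $\tau\in\ff_q$, the decoder looks for $E\in\PP_{2r}$ solving the linear system
\begin{equation}\label{system}
\phi(EF)=F(P_\tau)\qquad\text{for all }F\in\PP_{2r}.
\end{equation}
If it finds a solution and $E(P_\tau)\in\ff_p^*$, it sets $x'_\tau=1/E(P_\tau)$. Otherwise it sets $x'_\tau=0$. If the resulting vector has more than $2s$ nonzero entries, it returns $\bo$ instead. When $t>s$ the error is at most $3s\le3t$, so assume that $t\le s$.

Write $\ev(P)$ for evaluation at $P$, as a functional on $\PP_{2r}$. Testing on the monomials $M_i$ shows that any $\nu^n$ or fewer of the functionals $\ev(P_\tau)$ are linearly independent. Recall that $\nu^n\ge2s+1$.

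We first treat the indices in $S$. Let $V$ be the space of all $\bc\in\ff_q^S$ for which $\sum_\tau c_\tau\ev(P_\tau)$ lies in the span of the $\ev(u)$, $u\in Z$. For $\bc\in V$, apply this functional to the products $M_iM_k$. We obtain the matrix
$$\Big(\sum_{\tau\in S}c_\tau\tau^{i+k}\Big)_{0\le i,k<\nu^n}.$$
Its rank is exactly $\|\bc\|_0$, since the Vandermonde matrix $(\tau^i)_{i,\tau}$ has full column rank. It is also a linear combination of the matrices $(M_i(u)M_k(u))_{i,k}$, $u\in Z$, each of rank at most one. Hence $\|\bc\|_0\le t$ for every $\bc\in V$. Let $S_0$ be the union of the supports of the vectors in $V$. A vector space over $\ff_q$ is not a union of fewer than $q$ proper subspaces, and $|S_0|\le s<q$. So some $\bc\in V$ has support $S_0$, and therefore $|S_0|\le t$.

Let $\tau\in S\setminus S_0$. Then $\ev(P_\tau)$ is not in the span of the evaluations at $Z$ and at the points $P_\sigma$, $\sigma\in S\setminus\{\tau\}$. So some $F_\tau\in\PP_{2r}$ equals $1$ at $P_\tau$ and vanishes at all those points. By \eqref{phi},
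$$\phi(F_\tau F)=x_\tau F(P_\tau)\qquad\text{for all }F\in\PP_{2r}.$$
Thus $F_\tau/x_\tau$ solves \eqref{system}. Moreover, every solution $E$ satisfies $x_\tau E(P_\tau)=\phi(F_\tau E)=F_\tau(P_\tau)=1$. Hence $x'_\tau=x_\tau$.

Now we treat the indices outside $S$. If \eqref{system} is solvable, then by \eqref{phi} the functional $\ev(P_\tau)$ lies in the span of the evaluations at $Z$ and at the points $P_\sigma$, $\sigma\in S$. This span has dimension at most $|S|+t\le2s$. It therefore contains $\ev(P_\tau)$ for at most $|S|+t$ values of $\tau$, and these include all of $S$. So $x'_\tau\ne0$ for at most $t$ indices outside $S$. In particular $\|\bx'\|_0\le2s$, so $\bx'$ is not discarded, and $\|\bx'-\bx\|_0\le2t$.
\endproof
\bigskip

\section{Reconstruction algorithm}
\label{recon}

We now fix the parameters for both Theorem~\ref{main} (the \emph{random case}) and Theorem~\ref{explicit} (the \emph{explicit case}). In this section and the next, implied constants may depend on $\eps$ and $\beta$, and $s$ is sufficiently large. Put
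$$n=\lceil10/\eps\rceil,\qquad t_*=s^{1-\eps},\qquad m_0=\lceil s\log d/\log s\rceil.$$
Let $a=2n$ in the random case and $a=\lceil\beta n\rceil$ in the explicit case. Take $p$, $q$ and $B$ from Section~\ref{algebraic}. By \eqref{p_size} we have $p\ge81$ and
\begin{equation}\label{K2}
K:=70\,ap^5t_*=O(s^{1-\eps/2}).
\end{equation}

Let $H=(h_1,\dots,h_{D_0})$ be a $9s$-expanding family of maps $[d]\to\ff_q$. In the random case $q\ge s^2$, and Lemma~\ref{expanders}(i) provides one with $D_0=\lceil192\log d/\log s\rceil$. In the explicit case $q\ge d$, and we take a single injective map. Let $G_1$ be the family of all compositions $g\circ h_i$ with $g$ in $B$. It has degree $D_1=ap^4D_0$ and $O(m_0)$ rows. If $H_i$ is the matrix of $h_i$, then $G_1\bx$ consists of the $D_0$ vectors $BH_i\bx$.

Let $G_2$ be a $K$-expanding family on $[d]$ with at most $m_0$ rows, and let $D_2$ be its degree. In the random case Lemma~\ref{expanders}(i) gives one with $O(K\log d)$ rows. In the explicit case Lemma~\ref{expanders}(ii), with $\delta=\eps/2$, gives one with $s^{1-\eps^2/4}(\log s)^{O(1)}$ rows.

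The algorithm reduces modulo $p$ and lifts, in the spirit of the noiseless algorithm of \cite{Ryu}. Step (iv) is what keeps the lifting stable under noise.
\medskip

\noindent
{\bf Reconstruction Algorithm.}
\begin{enumerate}
\item {\it Input:} Vectors $\by_1$ and $\by_2$, approximating $G_1\bx$ and $G_2\bx$. Set $l=0$.

\item {\it Rounding:} Let $\bar\by_i$ be a nearest integer vector to $\by_i$, reduced modulo $p$.

\item {\it Algebraic decoding:} Apply Proposition~\ref{reduction} to each of the $D_0$ parts of $\bar\by_1$. To the concatenated output apply Lemma~\ref{search} for $H$, with the Hamming weight. Call the result $\bx'$.

\item {\it Refinement:} To $\bar\by_2-G_2\bx'$ apply Lemma~\ref{search} for $G_2$, with the Lee weight. Call the result $\bv'$, and let $\bz_l$ be the centered lift of $\bx'+\bv'$.

\item {\it Division:} Replace $\by_i$ by $(\by_i-G_i\bz_l)/p$ for $i=1,2$, and increase $l$ by one.

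\item {\it Output:} If $(9/p)^lt_*D_1<1/2$ and $\by_1$ rounds to $\bo$, return $\bx^*=\sum_{j<l}p^j\bz_j$. Otherwise go to (ii).
\end{enumerate}
\medskip

Let us say that $(\by_1,\by_2)$ \emph{represents $\bx$ with noise $t$} if $\|\by_i-G_i\bx\|_1\le tD_i$ for $i=1,2$.

\begin{lem}\label{digit}
Suppose that $(\by_1,\by_2)$ represents $\bx\in\zed^d_s$ with noise $t\le t_*$, and let $\bz$ be the vector produced by steps (ii)--(iv). Then
$$\bx=\bz+\bw+p\bx^+$$
for integer vectors $\bw,\bx^+$ with $\|\bw\|_1\le8t$ and $|x_j^+|\le|x_j|$ for all $j$. After step (v), the new pair represents $\bx^+\in\zed^d_s$ with noise $9t/p$.
\end{lem}

\proof
Let $\bar\bx$ be the reduction of $\bx$ modulo $p$. Since $G_i\bx$ is an integer vector, rounding at most doubles the error in each coordinate. So $\bar\by_i=G_i\bar\bx+\bff_i$, where $\bff_i$ has Lee weight, and hence Hamming weight, at most $2tD_i$.

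Each $H_i\bar\bx$ is $s$-sparse. By Proposition~\ref{reduction}, the concatenated output in step (iii) is $H\bar\bx+\bff'$ with $\|\bff'\|_0\le6tD_1$. By \eqref{K2}, $\|\bff'\|_0/D_0\le6ap^4t\le s$. As $H$ is $9s$-expanding, Lemma~\ref{search} applies and gives
\begin{equation}\label{coarse}
\|\bx'-\bar\bx\|_0\le24\,ap^4t.
\end{equation}
Thus $\bv=\bar\bx-\bx'$ has Lee weight at most $12ap^5t$. We have $\bar\by_2-G_2\bx'=G_2\bv+\bff_2$ and $60ap^5t+8t\le K$. By Lemma~\ref{search} again, $\bv-\bv'$ has Lee weight at most $8t$. Let $\bw$ be its centered lift. Then $\|\bw\|_1\le8t$ and $\bz+\bw\equiv\bx\pmod p$, which defines $\bx^+$. Since $|z_j+w_j|\le p-1$, the integer $x_j^+$ satisfies $|x_j^+|\le(|x_j|+p-1)/p<|x_j|+1$. Hence $|x_j^+|\le|x_j|$.

Finally,
$$\frac{\by_i-G_i\bz}{p}-G_i\bx^+=\frac{(\by_i-G_i\bx)+G_i\bw}{p},$$
and $\|G_i\bw\|_1\le D_i\|\bw\|_1\le8tD_i$.
\endproof

\begin{prop}\label{lifting}
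If the input represents $\bx\in\zed^d_s$ with noise $t\le t_*$, then the algorithm stops in polynomial time and returns an integer vector $\bx^*$ with $\|\bx^*-\bx\|_1\le9^{2n}t$.
\end{prop}

\proof
By Lemma~\ref{digit} and induction, after $l$ rounds the current pair represents some $\bx_l\in\zed^d_s$ with noise $(9/p)^lt$. Here $\bx_0=\bx$ and
$$\bx_l=\bz_l+\bw_l+p\bx_{l+1},\qquad\|\bw_l\|_1\le8(9/p)^lt.$$
Since $p\ge81$, we have $(9/p)^{2n}\le p^{-n}\le1/s$. Also $8t<s$. So the integer vector $\bw_l$ vanishes for $l\ge2n$. From then on the $\bz_l$ are the balanced base-$p$ digits of $\bx_{2n}$, whose entries are no larger than those of $\bx$. Hence $\bx_l=\bo$ after $O(\log(2+\|\bx\|))$ rounds. The first condition of step (vi) holds after $O(\log d)$ rounds, and it guarantees that $\by_1$ rounds to $G_1\bx_l$. So the algorithm stops in polynomial time, at some $l$ with $G_1\bx_l=\bo$.

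We claim that then $\bx_l=\bo$. Otherwise, dividing by a power of $p$, we get $\bu\in\zed^d_s$ with $\bu\not\equiv\bo\pmod p$ and $G_1\bu=\bo$. Step (iii) depends only on $\by_1$. By \eqref{coarse} with $t=0$, on the input $\by_1=\bo$ it would have to return both $\bo$ and $\bu\bmod p$, which is impossible. Therefore $\bx-\bx^*=\sum_{j<l}p^j\bw_j$, and
$$\|\bx-\bx^*\|_1\le8t\sum_{j<2n}9^j\le9^{2n}t.$$
\endproof
\bigskip

\section{Sign matrices}
\label{sign}

It remains to pass from $\ell_1$ noise on sparse matrices to Euclidean noise on sign matrices. As in \cite{LW}, we use Hadamard matrices for this. By adding zero rows, enlarge the range of $G_i$ to a power of two $L_i$ with $m_0\le D_iL_i=O(m_0)$. Let $U_i$ be the Sylvester--Hadamard matrix of order $L_i$, and let $A_i$ be obtained from $G_i$ by multiplying each of its $D_i$ blocks by $U_i$ on the left. Each column of a block is a standard basis vector, so all entries of $A_i$ are $\pm1$.

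\begin{lem}\label{hadamard}
Let $\bx\in\zed^d$. Given $A_i\bx+\be_i$, one can compute in polynomial time a vector $\by_i$ with
$$\|\by_i-G_i\bx\|_1\le4D_i\|\be_i\|^2/m_0.$$
\end{lem}

\proof
Multiplying each block by $U_i^{-1}=U_i^\top/L_i$ gives $G_i\bx+\be'$ with $\|\be'\|^2=\|\be_i\|^2/L_i$. Let $\by_i$ be a nearest integer vector. In a coordinate $u$ with $|e'_u|<1/2$ there is no error. In any other coordinate the error is at most $2|e'_u|\le4|e'_u|^2$. So the total error is at most $4\|\be_i\|^2/L_i\le4D_i\|\be_i\|^2/m_0$.
\endproof

\proof[Proof of Theorem~\ref{explicit}]
In the explicit case, let $A$ consist of the rows of $A_1$ and $A_2$. It has $m=\Theta(m_0)=\Theta(s)$ rows. Apply Lemma~\ref{hadamard} and discard the added rows. We get a pair that represents $\bx$ with noise $t=4\|\be\|^2/m_0$. If $\|\be\|\le s^{1/2-\eps}\sqrt m$, then $t=O(s^{1-2\eps})$, so $t\le t_*$. Proposition~\ref{lifting} gives
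\begin{equation}\label{first}
\|\bx^*-\bx\|_1\le9^{2n}t=O(\|\be\|^2/m),
\end{equation}
as required.
\endproof

The remaining error $\bx-\bx^*$ is much sparser than $s$, so classical compressed sensing can deal with it at no further cost in the order of $m$. We use the restricted isometry property in the following form \cite[Theorem~9.2]{FR}.

\begin{lem}\label{rip}
There is an absolute constant $C_1$ with the following property. Let $1\le k\le d$, $0<\delta<1$ and $m\ge C_1(k\log(ed/k)+\log(2/\delta))$. Let $\Phi$ be $m^{-1/2}$ times a uniformly random $m\times d$ sign matrix. Then with probability at least $1-\delta$, every submatrix $\Phi_\Omega$ formed by at most $k$ columns has all eigenvalues of $\Phi_\Omega^\top\Phi_\Omega$ in $[3/4,5/4]$.
\end{lem}

\proof[Proof of Theorem~\ref{main}]
In the random case, let $A$ consist of the rows of $A_1$, of $A_2$ and of a random $m_0\times d$ sign matrix $A_3$. It has $m=\Theta(m_0)$ rows. Put $k=\lceil9^{2n}t_*\rceil$ and $\Phi=A_3/\sqrt{m_0}$. Since $k\log d=o(m_0)$, Lemma~\ref{rip} applies to $\Phi$ with $3k$ in place of $k$ and $\delta=d^{-2}$. So $H$, $G_2$ and $A_3$ all have the required properties with probability at least $1-5d^{-2}\ge1-1/d$. Fix such a choice; the rest of the argument holds for all $\bx$ and $\be$.

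The proof of \eqref{first} applies unchanged, and gives $\bx^*$ such that the integer vector $\bw=\bx-\bx^*$ has $\|\bw\|_1\le k$. In particular $\bw$ is $k$-sparse and $\|\bw\|\le k$. Subtracting $A_3\bx^*$ from the last $m_0$ measurements, we know $\bb'=A_3\bw+\be_3$, where $\|\be_3\|\le\|\be\|$. Put $\sigma=\|\be\|/\sqrt{m_0}$.

We run iterative hard thresholding \cite{BD}, and recall its short analysis. Let $\bw_0=\bo$, and let $\bw_{l+1}$ keep the $k$ largest entries, in absolute value, of
$$\bu=\bw_l+m_0^{-1}A_3^\top(\bb'-A_3\bw_l).$$
Let $\Omega$ be the union of the supports of $\bw$, $\bw_l$ and $\bw_{l+1}$. Then $\|\bw_{l+1}-\bu_\Omega\|\le\|\bw-\bu_\Omega\|$, and
$$(\bu-\bw)_\Omega=(I-\Phi_\Omega^\top\Phi_\Omega)(\bw_l-\bw)_\Omega+\Phi_\Omega^\top\be_3/\sqrt{m_0}.$$
Hence $\|\bw_{l+1}-\bw\|\le2\|(\bu-\bw)_\Omega\|\le\frac12\|\bw_l-\bw\|+\sqrt5\,\sigma$. After $\lceil\log_2(4k)\rceil$ steps the error is at most $\frac14+5\sigma$. Rounding gives an integer vector $\hat\bw$ with $\|\hat\bw-\bw\|\le\frac12+10\sigma$. The left side is either $0$ or at least $1$, so it is at most $20\sigma$. The decoder returns $\bx^*+\hat\bw$, and $20\sigma=O(\|\be\|/\sqrt m)$.
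\endproof

\begin{rem}
For random noise of the same size, the explicit decoder is exact. Suppose that the entries of $\be$ are independent centered Gaussians with standard deviation at most $s^{1/2-\eps}$. In the explicit case $D_i=O(s^{\eps/2})$, so the entries of $\be'$ in Lemma~\ref{hadamard} have variance $O(s^{-3\eps/2})$. With probability at least $1-\exp(-s^\eps)$ they all round to zero, and then Proposition~\ref{lifting} applies with $t=0$.
\end{rem}
\bigskip

\section{A sparse Minkowski theorem}
\label{sparse}

We now turn to Theorem~\ref{order}. The lower bound comes from the following analogue of Minkowski's theorem, which finds a long sparse integer vector with a short image. The proof is a packing argument of the kind used for real signals in \cite{DIPW} and \cite[Chapter~10]{FR}.

\begin{thm}\label{mink}
Let $d>4s$, and let $A$ be a real $m\times d$ matrix with $|A|\le1$. There is $\bz\in\zed^d_{2s}$ with
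$$\|\bz\|\ge\sqrt s\qquad\text{and}\qquad\|A\bz\|\le\frac{2\sqrt{ms}}{(d/4s)^{s/2m}-1}.$$
\end{thm}

\proof
By \cite[Lemma~10.12]{FR}, there are $N\ge(d/4s)^{s/2}$ subsets of $[d]$ of size $s$, any two of which share fewer than $s/2$ elements. For random signs $\bx$ on one of these sets, the mean of $\|A\bx\|^2$ is at most $ms$. So each set supports a sign vector $\bx_i$ with $\|A\bx_i\|\le\sqrt{ms}$. Clearly $\|\bx_i-\bx_j\|^2\ge s$ for $i\ne j$. Let $\rho$ be the least value of $\|A(\bx_i-\bx_j)\|$ for $i\ne j$; we may assume $\rho>0$. The open balls of radius $\rho/2$ about the points $A\bx_i$ are disjoint and lie in a ball of radius $\sqrt{ms}+\rho/2$. Comparing volumes gives $N\le(1+2\sqrt{ms}/\rho)^m$, which is the required bound on $\rho$.
\endproof

\begin{rem}
We do not use the determinantal bound of \cite[Theorem~2.4]{FNS}. In the arXiv version it is stated in terms of a right inverse $A'$ of $A$, and it does not hold for every right inverse. For $A=(1\ \ 1)$ and $A'=(2\ \ {-1})^\top$, it would give a nonzero $\bx\in\zed^2_1$ with $|A\bx|\le1/\sqrt5$.
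\end{rem}

\proof[Proof of Theorem~\ref{order}]
Suppose first that $(A,\Delta)$ is $C$-robust up to level $\eta$. Write $\bz\in\zed^d_{2s}$ as $\bx-\bx'$ with $\bx,\bx'\in\zed^d_s$. If $\|A\bz\|\le2\eta\sqrt m$, then the midpoint of $A\bx$ and $A\bx'$ is an admissible measurement of both signals. Applying \eqref{robust} twice gives $\|\bz\|\le C\|A\bz\|/\sqrt m$. Therefore
\begin{equation}\label{separation}
\|A\bz\|\ge\sqrt m\,\min\{2\eta,\|\bz\|/C\}\qquad\text{for all }\bz\in\zed^d_{2s}.
\end{equation}
If $m<2s$, then by the pigeonhole principle $2s$ columns of $A$ have arbitrarily short nontrivial integer combinations, contrary to \eqref{separation}. So $m\ge2s$. If $d>4s$, then Theorem~\ref{mink} and \eqref{separation} give
$$(d/4s)^{s/2m}\le1+\max\{\sqrt s/\eta,\,2C\},$$
and hence $s\log(d/4s)=O_C(m\log(2+s/\eta^2))$. Together these bounds show that $\mu=O_C(m)$.

For the upper bound, let $m$ be a large absolute constant times $\mu$. It is enough to find $A$ with $|A|\le1$ and
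\begin{equation}\label{goal}
\|A\bz\|>\sqrt m\,\min\{2\eta,\|\bz\|/6\}\qquad\text{for all nonzero }\bz\in\zed^d_{2s}.
\end{equation}
Indeed, the set $A\zed^d_s$ is then uniformly discrete, and we let $\Delta(\bb)$ be a vector $\hat\bx\in\zed^d_s$ minimizing $\|\bb-A\hat\bx\|$. Then $\|A(\hat\bx-\bx)\|\le2\|\be\|\le2\eta\sqrt m$, and \eqref{goal} gives $\|\hat\bx-\bx\|\le12\|\be\|/\sqrt m$.

If $\eta\ge\sqrt s$, then $\mu$ has order $s\log(ed/s)$, and \eqref{goal} follows from Lemma~\ref{rip}. So let $\eta<\sqrt s$, and choose the entries of $A$ independently and uniformly in $[-1,1]$. By Ball's theorem \cite{Ball}, hyperplane sections of the unit cube have volume at most $\sqrt2$. Hence each coordinate of $A\bz$ has density at most $1/(\sqrt2\,\|\bz\|)$. A ball of radius $\rho\sqrt m$ in $\real^m$ has volume at most $(\sqrt{2\pi e}\,\rho)^m$, and $\sqrt{\pi e}<3$. So a given $\bz$ violates \eqref{goal} with probability at most
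$$\min\{6\eta/\|\bz\|,\,1/2\}^m\le\exp\big(-cm\Lambda(\|\bz\|^2)\big),\qquad\text{where }\Lambda(N)=\log(e^2+N/\eta^2)$$
and $c>0$ is absolute. We take a union bound over two ranges of $\|\bz\|$.

Let $1\le N\le2s$. An integer vector with $\|\bz\|^2=N$ has $\|\bz\|_1\le N$, so there are at most $\binom{2d+N}{N}\le(3ed/N)^N$ of them. The functions $\sqrt N\log(3ed/N)$ and $\sqrt N/\Lambda(N)$ increase on $[1,2s]$, as both logarithms are at least $2$ there. Hence
$$\frac{N\log(3ed/N)}{\Lambda(N)}\le\frac{2s\log(3ed/2s)}{\Lambda(2s)}=O(\mu).$$
By the choice of $m$, we get $cm\Lambda(N)\ge3N\log(3ed/N)$. So these vectors contribute at most $\sum_{N\ge1}(3e)^{-2N}<1/4$.

Now let $j\ge0$ and $2^j\sqrt{2s}<\|\bz\|\le2^{j+1}\sqrt{2s}$. Then $\|\bz\|_1\le2^{j+1}\cdot2s$, so the number of such $\bz\in\zed^d_{2s}$ is at most
$$\binom d{2s}\big(2e(2^{j+1}+1)\big)^{2s}\le(25\cdot2^jd/s)^{2s}.$$
Since $\eta<\sqrt s$, we have $\Lambda(\|\bz\|^2)\ge\frac12(\Lambda(2s)+j)$. Also $\mu\ge s$ and $\mu\Lambda(2s)\ge s\log(d/s)+2s$. By the choice of $m$, these vectors contribute at most $e^{-2-j}$, and the sum over $j$ is less than $1/4$. Thus \eqref{goal} holds with positive probability.
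\endproof
\bigskip

\end{document}
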